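# A SQUARE-ROOT LAW FOR APPROXIMATING THE NUMBER OF KANBANS IN ASSEMBLY SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the model of Bitran and Chang for choosing the number of Kanbans in a capacitated assembly tree, with a given finite schedule and containers valued at their accumulated cost. For arbitrary container sizes and a tree of $D$ levels, we give a polynomial-time algorithm with approximation ratio $2\sqrt D+4$. The order is best possible: for every fixed $D\ge400$, the ratio $\sqrt D/20$ is NP-hard to attain. The same method also comes within the value of $D+2$ Kanbans per stage of the optimum. In the container-for-container mode the best ratio is exactly 2 unless P = NP, even for serial lines.

## 1. INTRODUCTION

A Kanban system runs by itself once its cards have been issued, so the main planning decision is how many cards each stage receives. Too few cause a shortage at final assembly, and too many tie up money in stock. Bitran and Chang [3] formulated this decision as an integer program. This paper determines, up to a constant factor, how well their program can be approximated in polynomial time as a function of the depth of the product structure.

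### 1.1 The Role of Containers in the Kanban System

Each stage produces in whole containers, and each full container carries a card. When the succeeding stage opens a container, the card is freed and authorizes a replacement from the next period on. A stage therefore produces when it has a free card, capacity and material.

If one container at each stage makes exactly one container at the next, quantities pass between stages unchanged. Otherwise they are rounded on the way, and a stage that lacks a single piece may withhold a whole container. The difficulty is to control these roundings over many stages and periods.

### 1.2 Purposes of the Paper

Bitran and Chang analyzed two choices of container size. For the container-for-container mode they removed most of the integrality requirements. For the mode in which each container supplies a whole number of succeeding containers, they rounded a linear program at a cost of under two Kanbans per stage, and concluded that the relative error vanishes as demand grows. The journal version of [3] adds a third special case.

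Moeeni and Chang [11] and Li and Co [9] gave methods for uncapacitated versions. Bard and Golany [2] formulated a multiproduct mixed integer program, and Akturk and Erhun [1] survey the design literature. For the related stationary problem of minimizing buffer capacity at maximum throughput, Marchetti and Munier-Kordon [10] obtained a 2-approximation. That problem has no time-varying capacities or deadlines. General algorithms for monotone covering [8] have a ratio equal to the number of variables in a constraint, which here can be the number of stages. We know of no earlier result that determines the approximability of the general model.

Our first purpose is to give a guarantee for all container sizes. Let $Z^*$ be the optimal value, and let $\Gamma\le Z^*$ be the value of one Kanban at every producing stage. For each integer $r$ with $1\le r\le D$, we compute a feasible allocation of value at most
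$$rZ^*+(\lceil D/r\rceil+2)\,\Gamma .$$
The choice $r=1$ extends asymptotic optimality to arbitrary containers. The choice $r=\lceil\sqrt D\rceil$ gives the ratio $2\sqrt D+4$, whatever the width of the tree, the horizon or the container sizes.

Our second purpose is to show that this trade-off is forced. Unless P = NP, its order cannot be improved for any $r$ from 1 to a constant multiple of $\sqrt D$. We then identify container choices for which the error does not depend on $D$.

Several tools are borrowed. Rounding a point or else cutting it off is the method of Carr et al. [4]. Scaling by $r$ to satisfy one of $r$ alternatives goes back to Hochbaum [7]. Stuijk, Geilen and Basten [12] trace dependencies in a simulation to locate insufficient buffers. Our lower bounds start from the hypergraph theorem of Dinur et al. [5].

## 2. MODEL DESCRIPTION

Stages $0,1,\dots,N$ form a tree directed toward the final assembly stage 0. The *level* of a stage is its distance from stage 0, and $D$ is the largest level. Periods are $t=1,\dots,T$. As in [3], production has zero lead time and cards return in one period.

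**Parameters**

- $s(n)$, $P(n)$: the successor of stage $n$ and its set of immediate predecessors. We write $s^i$ for the $i$-th iterate of $s$.
- $\alpha^n$: units in a container of item $n$, a positive integer.
- $e^n$: units of item $n$ in one unit of item $s(n)$, a positive integer.
- $E^n=e^n\alpha^{s(n)}/\alpha^n$: containers of item $n$ used per container of item $s(n)$.
- $\beta^n_t$: capacity in containers, a nonnegative integer.
- $V^n$, $w^n$: the opening stock, consisting of $V^n$ full containers and a fraction $w^n\in[0,1)$ of an opened one, with $\alpha^nw^n$ an integer.
- $S^0_t$: the given cumulative final schedule in containers, with $S^0_0=0$.
- $Q^n$: the quota, with $Q^0=S^0_T$ and $Q^n=\max\{0,\lceil E^nQ^{s(n)}-V^n-w^n\rceil\}$.
- $C^n>0$: the accumulated value of a full container, a rational number.

**Variables**

- $U^n$: free Kanbans issued to stage $n$ at the start.
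- $S^n_t$: containers produced at stage $n$ through period $t$, with $S^n_0=0$.

All variables are nonnegative integers. Model (K) is to minimize
$$Z(U)=\sum_{n=1}^N C^n\,(U^n+V^n+1-1/\alpha^n)$$
subject to the following, for $n,t\ge1$:
$$0\le S^n_t-S^n_{t-1}\le\beta^n_t, \tag{2.1}$$
$$E^nS^{s(n)}_t\le S^n_t+V^n+w^n, \tag{2.2}$$
$$S^n_t\le U^n+\lceil E^nS^{s(n)}_{t-1}-w^n\rceil. \tag{2.3}$$

These are the capacity, material and card constraints. We call $U$ *feasible* if some $S$ satisfies them. Model (K) is model (M0) of [3] in cumulative variables. By Theorem 3.1 of [3], $U$ is feasible exactly when the self-operating Kanban system meets the final schedule.

Section 3.1 of [3] also shows that every solution has $S^n_T\ge Q^n$, and that every feasible $U$ has a solution with $S^n_T=Q^n$ for all $n$. Hence the model is feasible exactly when $U=Q$ is, and some optimum then has $U\le Q$. We consider feasible models only.

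A stage with zero quota never produces, and its stock covers its successor's quota. We give it no cards and delete it, which removes a nonnegative constant from $Z$. We may therefore assume $Q^n\ge1$ for all $n$.

Constraints (2.2) and (2.3) give
$$S^n_t-S^n_{t-1}\le U^n+V^n. \tag{2.4}$$
Thus $U^n+V^n\ge\lceil Q^n/T\rceil$. With $\Gamma=\sum_{n\ge1}C^n$, we obtain
$$Z^*\ge\Gamma\,\max\{1,\ \min_{n\ge1}Q^n/T\}. \tag{2.5}$$

An accumulated value includes the value of the inputs. We assume throughout that
$$\sum_{j\in P(n)}E^jC^j\le C^n\qquad(n\ge1). \tag{2.6}$$

Define $a^0=1$ and $a^n=a^{s(n)}/E^n$. This is the size of a container of item $n$ measured in final product. Put $c^n=C^n/a^n$, so that (2.6) reads $\sum_{j\in P(n)}c^j\le c^n$. By induction, the stages exactly $i$ levels upstream of a stage $p\ge1$ have total $c$-value at most $c^p$. Consequently
$$\sum_{n:\ \mathrm{level}(n)>i}c^n\,a^{s^i(n)}\le\sum_{p\ge1}c^pa^p=\Gamma\qquad(i\ge0). \tag{2.7}$$

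Running times refer to an input that lists all periods and writes numbers in binary.

## 3. MODEL SOLUTION

### 3.1 Feasibility Test

Given $U$, let every stage produce as early as it can. Set $G^0_t=S^0_t$ and $G^n_0=0$. For $n,t\ge1$, let
$$G^n_t=\min\Big\{G^n_{t-1}+\beta^n_t,\ \ U^n+\lceil E^nG^{s(n)}_{t-1}-w^n\rceil,\ \ \min_{j\in P(n)}\big\lfloor (G^j_t+V^j+w^j)/E^j\big\rfloor\Big\}. \tag{3.1}$$
This is evaluated period by period, upstream stages first. It is the operating rule of [3] without the quotas.

**Lemma 3.1.** $U$ is feasible if and only if $E^nS^0_t\le G^n_t+V^n+w^n$ for all $n\in P(0)$ and all $t$. The test takes polynomial time.

(See Appendix 1.)

### 3.2 Approximation

The feasible allocations can be far from convex.

**Example 1.** Let $s(1)=0$, $s(2)=s(3)=1$, $s(4)=3$ and $s(5)=s(6)=4$. All $e^n$ equal 1 and there is no opening stock. Containers hold one unit, except that $\alpha^3=L$.

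The horizon has three phases of $L+1$ periods, and $L$ units are due in the last period. Capacities equal $L$, except that stages 6, 5 and 2 are shut down in the first, second and third phase respectively. Give $L$ cards to each of stages 1, 3, 4 and 6, and let $U^2,U^5\ge1$.

If $U^5\ge L$, stage 5 stocks up and the batch is completed in the second phase. Otherwise stage 3 cannot fill a container before the third phase, and stage 2 must have stocked all $L$ units beforehand. The allocation is therefore feasible exactly when $U^2\ge L$ or $U^5\ge L$. The midpoint of the feasible choices $(L,1)$ and $(1,L)$ needs about $L/2$ further cards. □

Such a fractional point can be repaired by multiplying it or by adding an allowance for the large container. The main theorem combines the two repairs.

**Theorem 3.1.** Assume (2.6). For arbitrary container sizes and any integer $r$ with $1\le r\le D$, one can compute in polynomial time a feasible $\hat U$ with
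$$Z(\hat U)\le rZ^*+(\lceil D/r\rceil+2)\,\Gamma .$$

Taking $r=\lceil\sqrt D\rceil$ or $r=1$ and applying (2.5) gives the following.

**Corollary 3.1.** Under (2.6), each of these guarantees is attainable in polynomial time:

(a) $Z(\hat U)\le(2\sqrt D+4)\,Z^*$;

(b) $(Z(\hat U)-Z^*)/Z^*\le (D+2)\,T/\min_{n\ge1}Q^n$.

For a fixed product structure, containers and opening stock, the bound in (b) tends to zero as $Q^0/T\to\infty$. This is the conclusion of Theorem 4.4 of [3], reached by a different algorithm and without a divisibility hypothesis.

To describe the algorithm, put $h=\lceil D/r\rceil$. Give stage $n$ the allowance
$$\sigma^n=\frac1{a^n}\sum_{i=0}^{\min\{h,\ \mathrm{level}(n)-1\}}a^{s^i(n)},$$
and round a rational vector $x\ge0$ to
$$\hat U^n=\lfloor rx^n+\sigma^n\rfloor+1. \tag{3.2}$$

**Lemma 3.2.** If the vector $\hat U$ in (3.2) is infeasible, one can find in polynomial time a linear inequality that holds for every feasible $U$ and fails at $x$.

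The proof traces a shortage back to its cause. The trace may cross a link many times, but each round trip collects the allowance that pays for its own rounding. Only the net movement downstream remains. That movement is divided into at most $r$ pieces, and every feasible allocation must do better than $rx$ on one of them.

(Appendix 2 proves Lemma 3.2, and Appendix 3 deduces Theorem 3.1.)

### 3.3 Limits of Approximation

**Theorem 3.2.** Unless P = NP, neither of the following is attainable in polynomial time on instances of depth at most $D$:

(a) a feasible $\hat U$ with $Z(\hat U)\le(\sqrt D/20)\,Z^*$, for any fixed $D\ge400$;

(b) a feasible $\hat U$ with $Z(\hat U)\le rZ^*+\dfrac{D}{600\,r}\,\Gamma$, for any fixed integers $r\ge1$ and $D\ge1300\,r^2$.

This holds even when (2.6) is satisfied, there are only two container sizes, all $e^n=1$, all capacities are 0 or 1, and there is no opening stock.

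The reduction extends Example 1. A shutdown moves downstream through $k$ stages that are separated by large containers, and the schedule is met only if one of these stages can hold a whole batch. A large container costs as much as a batch at a single level, but it governs such choices at many levels.

(See Appendix 4.)

## 4. MODEL SPECIALIZATION

### 4.1 Compatible Container Sizes

For a stage $n$ of level at least 2, let $u^n$ be the numerator of $E^n$ in lowest terms. Assign to the link from $n$ to $s(n)$ the *loss*
$$\ell^n=a^{s(n)}(1-1/u^n).$$
Let $\theta\ge0$ be the least number such that every directed path ending at a stage $p\ge1$ has total loss at most $\theta a^p$.

**Theorem 4.1.** Under (2.6), one can compute in polynomial time a feasible $\hat U$ with $Z(\hat U)\le Z^*+(3+\theta)\,\Gamma$.

(See Appendix 5.)

Say that a link *splits* containers if $1/E^n$ is an integer, and *merges* them if $E^n$ is an integer. A splitting link has no loss. A merging link has loss $a^{s(n)}-a^n$, and consecutive losses of this kind telescope.

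Hence $\theta\le1$ if material on every route passes first through splitting links and then through merging links. The error is then at most the value of four Kanbans per stage, at any depth. Similarly, $\theta\le2$ if every $E^n\ge2$, with no divisibility at all. When every link splits, the bound $2\Gamma$ of [3] is the better one.

Every link in the instances of Theorem 3.2 either splits or merges. Divisibility between neighbors is therefore not enough, and the order of splitting and merging matters.

### 4.2 The Container-for-Container Mode and Serial Lines

**Theorem 4.2.**

(a) If all $E^n=1$, a feasible $\hat U$ with $Z(\hat U)\le Z^*+\Gamma\le2Z^*$ can be computed in polynomial time. Unless P = NP, neither $Z^*+(1-\varepsilon)\Gamma$ nor $(2-\varepsilon)Z^*$ can be guaranteed in polynomial time for any $\varepsilon>0$, even on serial lines with all $C^n=1$.

(b) Unless P = NP, serial lines with two container sizes and costs satisfying (2.6) admit no polynomial-time algorithm with a constant ratio.

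The upper bound in (a) follows directly from Theorem 4.1 of [3]. The lower bounds are the new part.

(See Appendix 6.)

## 5. CONCLUSION

Unless P = NP, the best polynomial-time approximation ratio for the Kanban model on assembly trees of depth $D$, with accumulated values, has order $\sqrt D$. Containers that are split first and merged afterwards remove the dependence on depth.

The constants in Theorems 3.1 and 3.2 are far apart, and the hard instances are much deeper than ordinary product structures. The algorithm uses the ellipsoid method and has not been tested numerically. For serial lines we have shown only that the best ratio is unbounded and at most $2\sqrt N+4$. Its exact order remains open.

## APPENDIX 1: Proof of Lemma 3.1

Every term in (3.1) is nondecreasing in the values of $G$ that it uses. Induction in the order of evaluation gives $S\le G$ for every solution $S$ of (2.1)–(2.3). The condition is therefore necessary.

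The same induction gives $G^n_t\ge G^n_{t-1}$. For $t=1$ all terms are nonnegative. For $t\ge2$ the first term is at least $G^n_{t-1}$, and the others are at least their counterparts in period $t-1$.

Thus $G$ satisfies (2.1) and (2.3), and it satisfies (2.2) whenever $s(n)\ne0$. The stated condition supplies the remaining constraints. Finally, $G^n_t\le U^n+1+E^nG^{s(n)}_{t-1}$, so all numbers have polynomial length. □

## APPENDIX 2: Proof of Lemma 3.2

**The trace.** Compute $G$ for $\hat U$, and take a pair $(n^*,t^*)$ at which the test of Lemma 3.1 fails. Move from this pair to the pair used by a minimizing term of (3.1), and repeat until period 0 or stage 0 is reached. Each move lowers the period, or keeps it and goes one level upstream. There are therefore at most $TD$ moves.

Read the moves in reverse. They form a walk that ends at level 1 and visits stage 0 at most at its start. Its steps are of three kinds:

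- a *waiting step* from $(n,t-1)$ to $(n,t)$;
- a *card step* from $(s(n),t-1)$ to $(n,t)$;
- a *material step* from $(j,t)$ to $(n,t)$, where $j\in P(n)$.

**Comparison with a feasible solution.** Let $(U,S)$ be any solution of (2.1)–(2.3). At a point $(n,t)$ of the walk put $\Delta=a^n(G^n_t-S^n_t)$. Then $\Delta=0$ at the start and $\Delta<0$ at the end.

Write $\lfloor y\rfloor_n=a^n\lfloor y/a^n\rfloor$. Along each step, $G$ meets the relevant bound with equality and $S$ obeys it. Both $\lceil y\rceil-\lceil y'\rceil$ and $\lfloor y\rfloor-\lfloor y'\rfloor$ are at least $\lfloor y-y'\rfloor$. A step into stage $n$ therefore changes $\Delta$ to a value $\Delta'$ with
$$\Delta'\ge\begin{cases}\Delta&\text{for a waiting step,}\\ \lfloor\Delta\rfloor_n+a^n(\hat U^n-U^n)&\text{for a card step,}\\ \lfloor\Delta\rfloor_n&\text{for a material step.}\end{cases} \tag{A.1}$$
In particular, waiting and material steps preserve $\Delta\ge0$. Rounding on entry to stage $n$ loses at most $a^n$.

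**Pairing.** Crossings of a link of the tree alternate in direction. Pair each card step into a stage $n$ with $s(n)\ne0$ with the next material step from $n$ to $s(n)$. That step exists because the walk ends at level 1.

A material step left unpaired is the first crossing of its link. Call it a *descent*. The descents follow, in order, the route from the starting stage to level 1. There are none if the walk starts at stage 0.

Before a descent from $j$, the walk has stayed in the subtree consisting of $j$ and the stages upstream of it. Since it is now at $j$, every earlier card step has already been reversed. Hence no pair straddles a descent.

**Segments.** Divide the levels into bands $\{1,\dots,h\},\{h+1,\dots,2h\},\dots$. There are at most $r$ bands. Remove the descents that pass from one band to another. At most $r$ segments of the walk remain. Each has at most $h-1$ descents, and each pair lies within one segment.

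For a segment $b$ and a vector $v$, define
$$\lambda_b(v)=\sum a^nv^n,$$
with one term for each card step of the segment, $n$ being the stage entered. Put $y=\hat U-\sigma$. By (3.2), $y^n>rx^n\ge0$ for all $n$.

*Claim.* If $\Delta\ge0$ at the start of segment $b$ and $\lambda_b(U)\le\lambda_b(y)$, then $\Delta\ge0$ at its end.

This is immediate if the segment has no card step. Otherwise let the first card step enter $n_1$. Just before it, $\Delta\ge0$. From there on, the rounding losses in the segment are at most:

- $a^n$ for each card step into a stage $n$;
- $a^{s(n)}$ for the partner of that step, if $s(n)\ne0$;
- $a^{s^i(n_1)}$ for each $i$ with $2\le i\le\min\{h,\mathrm{level}(n_1)-1\}$, for the remaining descents.

The last item holds because the first card step leaves from the stage reached by the descents so far. The losses total at most $\lambda_b(\sigma)$. By (A.1), the final value of $\Delta$ is at least
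$$\lambda_b(\hat U)-\lambda_b(U)-\lambda_b(\sigma)=\lambda_b(y)-\lambda_b(U)\ge0 .$$
This proves the claim.

**The inequality.** The removed descents preserve $\Delta\ge0$, yet the walk ends with $\Delta<0$. Hence $\lambda_b(U)>\lambda_b(y)$ for some segment $b$, and that segment contains a card step. Summing over the segments that contain card steps gives
$$\sum_b\frac{\lambda_b(U)}{\lambda_b(y)}\ge1 . \tag{A.2}$$
The coefficients do not depend on $(U,S)$, so (A.2) holds for every feasible $U$. At $x$, each of the at most $r$ terms is less than $1/r$, so (A.2) fails. The walk and the coefficients are computed in polynomial time. □

## APPENDIX 3: Proof of Theorem 3.1

By (2.7), $\sum_nC^n\sigma^n\le(h+1)\Gamma$. The rounding (3.2) therefore satisfies
$$C\cdot\hat U\le r\,C\cdot x+(h+2)\Gamma. \tag{A.3}$$

Scale $C$ to be integral. For an integer $z$, let $\Pi_z$ be the convex hull of the feasible $U$ with $U\le Q$ and $C\cdot U\le z$. Its vertices have polynomial encoding length. For such a polytope, the ellipsoid method finds a point or proves emptiness in polynomial time, given a separation routine [6, Lemma 6.2.4 and Theorem 6.4.1].

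Run the method and answer a query $x$ as follows.

1. If $x$ violates $0\le x\le Q$ or $C\cdot x\le z$, return the violated inequality.
2. Otherwise form $\hat U$ by (3.2). If it is feasible, stop the run and output it.
3. If it is infeasible, return (A.2).

Every returned inequality separates $x$ from $\Pi_z$. If the method ends with a point of $\Pi_z$, that point cannot be separated, so its rounding is feasible by Lemma 3.2. Each run thus either proves $\Pi_z$ empty or *succeeds*, meaning that it yields a feasible $\hat U$ with $C\cdot\hat U\le rz+(h+2)\Gamma$.

The polytope $\Pi_{-1}$ is empty, and $\hat U=Q$ is a success for $z=C\cdot Q$. Bisection finds a successful $z$ for which $\Pi_{z-1}$ is empty. Then $z\le C\cdot U^*$ for an optimal $U^*$. Since $Z(U)-C\cdot U$ is a nonnegative constant, the theorem follows. □

## APPENDIX 4: Proof of Theorem 3.2

We use the theorem of Dinur, Guruswami, Khot and Regev [5] in its unweighted gap form. For fixed $k\ge3$ and $\delta>0$, it is NP-hard to distinguish the following cases for a $k$-uniform hypergraph on $m$ vertices.

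- YES: some set of at most $(1/(k-1)+\delta)m$ vertices is a cover, that is, meets every edge.
- NO: every set of more than $\delta m$ vertices contains an edge.

Take $\delta=1/(4k\cdot4^k)$. In the YES case there is then a cover of size at most $2m/k$. We may assume that there is an edge and that $m\ge k/\delta$.

We need one counting fact. Suppose $I_1,\dots,I_{2k}$ are vertex sets, any $k$ of which have at most $\delta m+k$ common elements. Then at most $4^k\cdot2\delta m=m/(2k)$ vertices lie in $k$ or more of the sets. Hence
$$\sum_b|I_b|\le(k-1)m+2k\cdot\frac m{2k}=km. \tag{A.4}$$

**The tree.** Fix an integer $L\ge k$. The tree has $2k$ *tiers* of $L+2$ levels each. Going upstream, a tier consists of one level of *collectors*, $L$ levels of *vertex stages*, and one level of *gates*. Level 1 is a single collector.

- Each collector, and each vertex stage in the first $L-1$ vertex levels of a tier, is a *junction*. It has $m$ predecessors, labeled by the $m$ vertices.
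- Each vertex stage in the last vertex level of a tier has one predecessor, a gate.
- Each gate has one predecessor, a collector of the next tier. The gates of the last tier have none and are called *sources*.

Set $\alpha^n=L$ at gates and $\alpha^n=1$ elsewhere, including stage 0. Set all $e^n=1$, with no opening stock. Then $a^n=\alpha^n$.

The collector at level 1 has $c^n=1$. Each stage divides its $c$-value equally among its predecessors, and $C^n=\alpha^nc^n$. Thus (2.6) holds, the $c$-values on each level sum to 1, and
$$\Gamma=2k(2L+1)\le5kL.$$

**The schedule.** A *test* consists of a route $R$ from a source to level 1 and vertex stages $n_1,\dots,n_k$ such that:

- each $n_i$ is off $R$, and $p_i=s(n_i)$ is on $R$;
- the $n_i$ lie in distinct tiers, listed from upstream to downstream;
- their labels form an edge.

The horizon runs through all tests, one after another. Each test has phases $0,1,\dots,k$, of $2k(L+1)+1$ periods each. Final assembly requires $L$ units in the last period of each test and nothing otherwise.

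During a test, each source has capacity 1 in one period and 0 in the others. That period is the first of phase 1 for the source of $R$, and the first of phase 0 for the other sources. Stage $n_i$ has capacity 0 throughout phase $i$. All other capacities are 1.

For fixed $k$ and $L$, the number of stages $N$ is polynomial in $m$, and there are at most $N^{k+1}$ tests. The construction is therefore polynomial. Below, *output* means cumulative production in units.

**A cover gives a feasible allocation.** Let $J$ be a cover. Set $U^n=L$ at collectors and at vertex stages labeled in $J$. Set $U^n=1$ elsewhere.

To *sweep* a set of stages other than sources, take the tiers from upstream to downstream. The vertex stages and collectors of the tier that belong to the set produce one unit in each of $L$ consecutive periods. In the next period, the gates of the set that they feed produce one container. A sweep takes at most $2k(L+1)$ periods.

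In a test, choose $i$ such that the label of $n_i$ is in $J$. Each source produces in its one available period. In phase 0, sweep the subtree of $n_i$, which does not contain the source of $R$. In phase $i$, sweep all remaining stages. Both sweeps omit the sources and begin in the second period of the phase.

Every stage makes $L$ units during the test. The capacity and material constraints hold by construction. For the card constraints, note that collectors, gates and $n_i$ have cards for all $L$ units. Every other vertex stage produces in the same periods as its successor, one unit at a time, so one card suffices.

Thus $U$ is feasible. Taking $J$ to be all vertices shows that the instance is always feasible. In the YES case, a tier costs at most $L$ for its collectors, $L(1+2L/k)$ for its vertex stages, and $2L$ for its gates. Hence
$$Z^*\le2k\,(4L+2L^2/k)\le12L^2. \tag{A.5}$$

**Every test forces a large allocation.** Let $U$ be feasible. We claim that in each test some $U^{n_i}\ge L$.

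Suppose this fails in the $\nu$-th test. We show by induction that the output of $p_i$ at the end of phase $i-1$ is at most $(\nu-1)L$. For $i=1$, the source of $R$ has had only $\nu-1$ opportunities to produce, and (2.2) passes this bound down $R$.

Assume the bound for $i$. By (2.3), the output of $n_i$ at the end of phase $i-1$ is less than $\nu L$. This stage is shut down during phase $i$. At the end of phase $i$, all stages downstream of it therefore have output less than $\nu L$.

If $i<k$, there is a gate on $R$ between $p_i$ and $p_{i+1}$. Its output is a multiple of $L$, hence at most $(\nu-1)L$. This gives the bound for $i+1$. If $i=k$, the final schedule is missed, a contradiction. The claim follows.

**The NO case.** For a junction $p$, let $I(p)$ be the set of labels of its predecessors that have $U^n<L$. Put $f(p)=1-|I(p)|/m$.

Fix a route $R$, and choose one junction on $R$ in each tier. Any $k$ of the resulting sets $I(p)$ have at most $\delta m+k$ common elements. Otherwise, delete the labels of the $k$ predecessors through which $R$ enters these junctions. The remaining common elements contain an edge, and this gives a test that contradicts the claim.

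By (A.4), the values $f(p)$ of the $2k$ chosen junctions sum to at least $k$. The route has $L$ junctions in each tier, so $L$ disjoint choices give
$$\sum_{\text{junctions }p\in R}f(p)\ge kL .$$
The route from a uniformly chosen source passes through $p$ with probability $c^p$. Averaging gives $\sum_pc^pf(p)\ge kL$. The predecessors of $p$ contribute at least $Lc^pf(p)$ to the objective, so
$$Z^*\ge kL^2. \tag{A.6}$$

**Choice of parameters.** The depth is $2k(L+2)$.

For (a), take $L=k$, with $k$ the largest integer such that $2k(k+2)\le D$. Since $D\ge400$, we have $k>\sqrt{D/2}-2>0.6\sqrt D$. The ratio between (A.6) and (A.5) is $k/12>\sqrt D/20$.

For (b), take $k=24r$ and $L=\lfloor D/(48r)\rfloor-2$. Since $D\ge1300r^2$, we have $L\ge k$ and $L>D/(60r)$. In the YES case,
$$rZ^*+\frac{D}{600r}\,\Gamma<12rL^2+\frac L{10}\cdot5kL=kL^2 .$$

In both parts, an algorithm with the stated guarantee would distinguish YES from NO. □

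## APPENDIX 5: Proof of Theorem 4.1

Use (3.2) with $r=1$ and the allowances
$$a^n\sigma^n=a^n+(1+\theta)\,a^{s(n)},$$
omitting the second term when $s(n)=0$. Treat the whole walk of Appendix 2 as one segment, with linear form $\lambda$. We verify the claim made there.

At stage $j$, the quantity $\Delta$ is a multiple of $a^j$, so $\Delta/a^{s(j)}$ is a multiple of $1/u^j$. A descent from $j$ therefore loses at most $\ell^j$.

If the walk has no card step, the claim is immediate. If it starts at stage 0, it has no descents, and the allowances cover all card steps and their partners.

Otherwise, let the last paired material step enter stage $p$. Up to and including that step, the card steps and their partners are covered as before. The descents so far form a path ending at $p$, so they lose at most $\theta a^p$. This is covered by the remaining part of the allowance of that step's partner. At this point $\Delta\ge\lambda(y)-\lambda(U)\ge0$. No card step follows, so $\Delta\ge0$ persists.

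Lemma 3.2 therefore holds for these allowances. By (2.7), $\sum_nC^n\sigma^n\le(2+\theta)\Gamma$. Appendix 3 applies with (A.3) replaced by $C\cdot\hat U\le C\cdot x+(3+\theta)\Gamma$. □

## APPENDIX 6: Proof of Theorem 4.2

When all $E^n=1$, Theorem 4.1 of [3] states that production may be taken continuous without changing the set of feasible integral $U$. Solve the linear relaxation of that formulation, model (M1) of [3], and round $U$ up. This preserves feasibility and adds at most $\Gamma$.

For the lower bounds, take $k$, $\delta$ and the hypergraph as in Appendix 4. Both lines below have $s(n)=n-1$, $e^n=1$, $C^n=\alpha^n$ and no opening stock, so (2.6) holds.

A vertex is represented by a *couple* of adjacent stages $n,n+1$ with unit containers. Put $\mu=\min\{U^n,U^{n+1}\}$. Stage $n$ makes at most $\mu$ units in a period, by (2.4) and because
$$S^n_t\le S^{n+1}_t\le U^{n+1}+S^n_{t-1}.$$

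**Part (a).** Going upstream, the line has a collector, one couple for each vertex, and a source. All containers hold one unit.

There is one test for each edge. Let $n_1>\dots>n_k$ be the downstream members of its couples, with minima $\mu_1,\dots,\mu_k$. The test has phases $1,\dots,k$ of five periods each, and $k+1$ units are due in its last period. The source has capacity $k+1$ in the first period of the test and 0 otherwise. In phase $i$, stage $n_i$ has capacity 0 except in the middle period. All other capacities are 2.

Before the $\nu$-th test, every output is at most $(\nu-1)(k+1)$. Stage $n_i$ never has more output than $n_{i-1}$, and it makes at most $\mu_i$ units in phase $i$. Its output at the end of phase $i$ is therefore at most
$$(\nu-1)(k+1)+\mu_1+\dots+\mu_i .$$
Feasibility forces some $\mu_i\ge2$. The couples with $\mu\ge2$ thus form a cover, and every stage needs at least one card. If $\tau$ is the minimum size of a cover, then $Z^*\ge2m+2\tau$.

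Conversely, give $k+1$ cards each to the collector and the source, two to each stage in the couples of a minimum cover, and one to every other stage. In a test, let the source produce at once. Set $q_i=2$ for one couple of the edge that is in the cover, and $q_i=1$ for the others. In phase $i$:

1. the stages strictly between $n_i$ and the source make one unit in each of the first $q_i$ periods;
2. stage $n_i$ makes $q_i$ units in the middle period;
3. stages $1,\dots,n_i-1$ make one unit in each of the next $q_i$ periods.

This satisfies (2.1)–(2.3), so $Z^*\le2m+2\tau+2(k+1)$.

The ratio between the NO and YES cases is at least $(2-\delta)/(1+2/k+2\delta)$, which tends to 2 as $k$ grows. This excludes the ratio $2-\varepsilon$. It also excludes the additive guarantee, since $Z^*+(1-\varepsilon)\Gamma\le(2-\varepsilon)Z^*$ for $\varepsilon\le1$.

**Part (b).** The line has $2k$ tiers. Going upstream, each has a collector, one couple for each vertex, and a gate. Gates have $\alpha^n=k$, all other stages have $\alpha^n=1$, and the last gate is the source.

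A test chooses $k$ couples in distinct tiers whose labels form an edge. Let $n_1>\dots>n_k$ be their downstream members. The test has phases $1,\dots,k$ of $4k(k+1)+3$ periods each, and $k$ units are due in its last period. The source has capacity 1 in the first period of the test and 0 otherwise. In phase $i$, stage $n_i$ has capacity 0 except in the middle period. All other capacities are $k$.

Given a cover $J$, issue $k$ cards to the collectors and to both stages of each couple labeled in $J$. Issue one card elsewhere. In a test, choose $n_i$ labeled in $J$ and let the source produce at once. During phase $i$, sweep the other stages upstream of $n_i$ before the middle period, let $n_i$ make $k$ units in that period, and sweep the downstream stages afterwards. This is feasible by the check made in Appendix 4. In the YES case,
$$Z^*\le2k\,(3k+6m)\le18km .$$

Conversely, suppose all couples of the $\nu$-th test have $\mu<k$. Stage $n_1$ starts phase 1 with output at most $(\nu-1)k$. If $n_i$ starts phase $i$ with this bound, it ends the phase below $\nu k$. For $i<k$, an intervening gate then holds $n_{i+1}$ to $(\nu-1)k$. For $i=k$, the schedule is missed. So a feasible allocation has $\mu\ge k$ for some couple of every test.

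In the NO case, let $I_b$ be the set of labels of the couples in tier $b$ with $\mu<k$. Any $k$ of these sets have at most $\delta m$ common elements. By (A.4), at least $km$ couples have $\mu\ge k$, so $Z^*\ge2k^2m$. The ratio between the two cases is at least $k/9$, and $k$ is arbitrary. □
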